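\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Selling of an Expiring Item under\\ Private Arrival Times and Weakening Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
A seller with a waiting cost offers a ticket that will expire. Patient buyers arrive by a Poisson process and privately know their valuations and arrival times. Later buyers tend to value the ticket less. The seller would like to give them better terms, but an early buyer can pose as a late one by waiting. We ask when a price schedule is the best of all selling mechanisms, and which schedule it is.

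\noindent\textbf{Methodology/results:}
We assume that the pool of arrived buyers is regular and weakens in the likelihood-ratio order, and that the seller may withdraw the item. Let $V(z)$ be her best payoff from selling quantity $z$ at one price in the deterministic version of the market. We prove that no mechanism earns more than $\E[\overline V(Z)]$, where $\overline V$ is the least non-decreasing concave majorant of $V$ and $Z$ is standard exponential. If incoming demand is also non-increasing, an explicit markdown ending in a Dutch auction is the best price schedule. It attains the bound when the marginal revenue of its cutoff buyer is non-negative and non-increasing in time. In smooth markets where this marginal revenue is non-negative, monotonicity is also necessary: without it, a lottery beats every price schedule. The results extend to several units that share one waiting cost.

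\noindent\textbf{Managerial implications:}
If buyers arrive at a constant rate and a log-concave valuation distribution drifts down at a constant speed, no mechanism improves on a markdown. If valuations fall and then stabilize, lotteries can be needed. Under the three assumptions on demand above, a constant price with a closing date earns at least half of the optimal utility, net of waiting costs.
\end{abstract}

\section{Introduction}

A person reselling a ticket wants a good price and a quick sale. Her buyers are in no hurry, since they will use the ticket on the same day whenever they buy it. \citet{CKM} model this market with a linear waiting cost for the seller and patient buyers whose valuations and arrival times are private. They characterize equilibria in \emph{value-based threshold} (VBT) strategies, in which a buyer purchases on arrival or at a date set by his valuation, whichever is later. They leave open the optimal schedule, the role of equilibria outside this class, and the reason a constant price performs so well.

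When valuations are independent of arrival times, as in their model, the privacy of arrival times costs the seller nothing. Buyers have no reason to hide from the mechanism that would be optimal if arrivals were observed \citep{BS}. Suppose instead that enthusiasts come early and bargain hunters come late. A seller who observed arrivals would then favor a late buyer over an early one with the same valuation, and this invites early buyers to delay. Both dimensions of private information now matter. Our question is: \emph{what is the optimal mechanism when demand weakens and buyers can conceal their arrival, and when is it a price schedule?}

\paragraph{A bound on all mechanisms.}
Let $N(v,t)$ be the expected number of buyers who arrive by time $t$ with valuation at least $v$, and let $\beta$ be the waiting cost per unit of time. Define
\[
V(z)=\max\{vz-\beta t:\ N(v,t)=z\}.
\]
Our first contribution is that, in a regular market with weakening demand, every mechanism earns at most $\E[\overline V(Z)]$ (Theorem~\ref{thm:bound}). Here $\overline V$ is the least non-decreasing concave majorant of $V$, and $Z$ is standard exponential for a single item. The proof builds virtual valuations from a threshold time function that is fitted to the mechanism being bounded. Threshold time functions therefore control mechanisms that have no threshold structure themselves.

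\paragraph{When a price schedule is optimal.}
Our second contribution assumes in addition that incoming demand is non-increasing. The best price schedule then induces a VBT equilibrium (Theorem~\ref{thm:schedule}). Its cutoff valuation at time $t$ solves
\[
N\,\partial_tN+\beta\,\partial_vN=0 .
\]
Let $y(t)$ be the marginal revenue of the cutoff buyer, computed from the pooled demand curve $N(\cdot,t)$. Theorem~\ref{thm:main} shows that, in smooth markets with $y\ge0$, \emph{a price schedule is an optimal mechanism if and only if $y$ is non-increasing}. Both cases occur in simple markets. Under the same assumptions on demand, and without any condition on $y$, a constant price with a closing date earns half of the optimum (Theorem~\ref{thm:constant}).

\subsection{Related Works}

\citet{Gallien} and \citet{BS} derive optimal mechanisms for forward-looking buyers who draw valuations from a common distribution. The latter paper is the closest precedent. It shows that deterministic cutoffs are optimal and implements them by posted prices and a final auction. \citet{GMS} add learning about the arrival process, and \citet{BCP} study price paths for buyers who are less patient than the seller.

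When distributions change over time, the usual method solves the problem with observable timing and then gives conditions under which nobody gains by misreporting it \citep{PV,BS}. Weakening demand works against such conditions. \citet{Mierendorff} analyzes binding constraints on private deadlines. The FedEx problem of \citet{FGKK} has one-directional constraints like ours, with a single buyer. We know of no earlier exact solution that combines competition for a limited stock, a cost of time, and binding arrival constraints.

Several ideas below have antecedents. \citet{Board} uses marginal revenue cumulated over cohorts to find the best price path under varying deterministic demand and unlimited supply. \citet{HH} construct multi-dimensional virtual values to show when a second dimension should not be screened. Lemma~\ref{lem:rent} with $w\equiv T$ is an argument of their kind. What is new is to pool cohorts up to a boundary that moves with the valuation, and to fit that boundary to an arbitrary mechanism. We also use the marginal-revenue view of auctions \citep{Myerson,BR}, the demand-profile method \citep{Wilson}, and the majorization form of the feasibility constraint \citep{Border,KMS}. Guarantees for constant prices without a seller's waiting cost appear in \citet{GvR}, \citet{Yan} and, for strategic buyers, \citet{CFT}.

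\subsection{Paper Organization}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:bound} bounds all mechanisms. Section~\ref{sec:optimal} finds the best price schedule and determines when it is an optimal mechanism. Section~\ref{sec:markets} treats specific markets and constant prices, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs.

\section{Problem Setup}\label{sec:setup}

\subsection{The Market Model}

The seller has $k\ge1$ identical units that expire at time $T$. The main case is $k=1$. Each buyer wants one unit and privately knows his valuation $v\in[0,1]$ and arrival time $\alpha\in[0,T]$. Types form a Poisson process with bounded intensity $g(v,\alpha)$, and we write $\Lambda(A)=\iint_A g$. Define
\[
D(v,t)=\int_v^1 g(u,t)\dd u,\qquad
n(v,t)=\int_0^t g(v,\alpha)\dd\alpha,\qquad
N(v,t)=\int_v^1 n(u,t)\dd u .
\]
Thus $D(\cdot,t)$ is the incoming demand curve, and $N(\cdot,t)$ is the pooled demand curve of all arrivals up to $t$. Throughout, $D$ and $n$ are continuous, $D(0,t)>0$, and $n(v,t)>0$ for $v<1$ and $t>0$. For such $(v,t)$, the pooled inverse hazard rate and pooled marginal revenue are
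\[
h(v,t)=\frac{N(v,t)}{n(v,t)},\qquad \phi(v,t)=v-h(v,t).
\]
Each result states which of the following assumptions it needs.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Weakening.} For $0<s<t$, the ratio $n(v,s)/n(v,t)$ is non-decreasing in $v$.
\item \emph{Regularity.} For each $t>0$, $\phi(v,t)$ is strictly increasing in $v$.
\item \emph{Non-increasing demand.} For each $v$, $D(v,t)$ is non-increasing in $t$.
\end{enumerate}
Assumption (A1) holds, for any arrival rate, if later cohorts have lower valuations in the likelihood-ratio order. The market of \citet{CKM}, where $g\equiv\lambda$, satisfies all three. We call a market \emph{smooth} if $g$ is continuously differentiable and $\partial_v\phi>0$.

\subsection{Buyer's Decision Problem}

A \emph{mechanism} is any game to which the seller commits, together with a symmetric Bayesian equilibrium of it. The market closes at a random time $\tau$, when the last unit is sold, the seller withdraws, or the deadline is reached. Units can be assigned only to buyers who have arrived, and only while the market is open. A buyer cannot affect the game before he arrives. After arriving he may remain unnoticed for as long as he likes.

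Buyers are risk neutral and do not discount. Let $x(v,\alpha)$ and $m(v,\alpha)$ be the probability of obtaining a unit and the expected payment of type $(v,\alpha)$. Both are computed at time $0$, with the other buyers drawn from the Poisson process. A buyer can abstain or imitate any type that arrives no earlier than he does, so
\begin{equation}\label{eq:IC}
U(v,\alpha):=vx(v,\alpha)-m(v,\alpha)\ \ge\ \max\{0,\ vx(v',\alpha')-m(v',\alpha')\}
\quad\text{for all } v' \text{ and } \alpha'\ge\alpha .
\end{equation}

We define price schedules so that they may contain an instantaneous Dutch auction.

\begin{definition}[Price schedule]
A \emph{price schedule} consists of an interval of steps $[0,L]$, a continuous non-decreasing date $d(s)\in[0,T]$ with $d(0)=0$, and a measurable price $p(s)\ge0$. A buyer of type $(v,\alpha)$ requests a unit at a step $s$ with $d(s)\ge\alpha$, or abstains by choosing $s=\infty$. The first $k$ requests are filled at the prices of their steps, with ties broken uniformly at random. The market closes at the last step if it has not sold out.
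\end{definition}

Buyers see the schedule and whether the market is open. Prices need not be monotone or continuous, but they do not depend on the remaining stock. Following \citet{CKM}, an equilibrium $\sigma(v,\alpha)$ of a schedule assigns each type its earliest optimal step. It need not be of VBT form. Our upper bounds hold for every equilibrium, and we say that a schedule attains a value if some equilibrium does.

\subsection{Seller's Decision Problem}

The seller pays $\beta>0$ per unit of time until the market closes. With $S(t)=\Pr(\tau\ge t)$, her utility is
\[
U^s=\int m\dd\Lambda-\beta\int_0^T S(t)\dd t .
\]
Let $\OPT$ be its supremum over all mechanisms. A continuous positive cost $\beta(t)$ reduces to this case by a change of clock, after which (A3) says that $D(v,t)/\beta(t)$ is non-increasing.

\section{Analysis of General Mechanisms}\label{sec:bound}

\subsection{Feasibility and the Deterministic Benchmark}

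Let $Z$ be a sum of $k$ independent standard exponential variables, and put
\[
\Psi(z)=\Pr(Z>z)=\Pr(\mathrm{Poisson}(z)<k).
\]
Every mechanism satisfies, for all types $(v,\alpha)$ and measurable sets $A$,
\begin{equation}\label{eq:feas}
x(v,\alpha)\le S(\alpha),\qquad
\int_A x\dd\Lambda\le\E\big[\min\{k,\mathrm{Poisson}(\Lambda(A))\}\big]=\int_0^{\Lambda(A)}\Psi(z)\dd z .
\end{equation}
The first inequality holds because a buyer must find the market open. The second holds because sales to types in $A$ exceed neither $k$ nor the number of such buyers.

\begin{definition}[Value curve]
For $0\le z\le\bar z:=N(0,T)$, let
\[
V(z)=\max\{vz-\beta t:\ v\in[0,1],\ t\in[0,T],\ N(v,t)=z\}.
\]
Let $\overline V$ be the least non-decreasing concave function on $[0,\infty)$ that is at least $V$ on $[0,\bar z]$.
\end{definition}

If demand were deterministic, $V(z)$ would be the best utility from selling quantity $z$ by posting one price $v$ until a closing date $t$.

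\subsection{Information Rents and the Upper Bound}

A \emph{threshold time function} is a non-increasing map $w:[0,1)\to[0,T]$. Given $w$, define
\[
\rho_w(v,\alpha)=
\begin{cases}
h(v,w(v))\,g(v,\alpha), & \alpha<w(v),\\
D(v,\alpha), & \alpha\ge w(v).
\end{cases}
\]
Buyers who arrive before $w(v)$ are thus charged the information rent of their pooled demand curve. Later buyers are charged that of their own cohort.

\begin{lemma}[Rent inequality]\label{lem:rent}
Assume (A1). If $(x,m)$ satisfies \eqref{eq:IC}, then for every threshold time function $w$,
\[
\int m\dd\Lambda\ \le\ \iint x\,(vg-\rho_w)\dd v\dd\alpha .
\]
\end{lemma}

The choice $w\equiv0$ gives Myerson's bound, which ignores the option to delay. A choice of $w$ that depends on the mechanism's survival curve $S$ gives the following result.

\begin{theorem}[Upper bound]\label{thm:bound}
Under (A1) and (A2), $\OPT\le\E[\overline V(Z)]$.
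\end{theorem}

\section{Optimal Price Schedule}\label{sec:optimal}

\subsection{Payoffs under a VBT Equilibrium}

A \emph{sales path} is a continuous curve $(v_z,t_z)_{0\le z\le b}$ in $[0,1]\times[0,T]$ such that $v_z$ is non-increasing, $t_z$ is non-decreasing, $t_0=0$, and $N(v_z,t_z)=z$. We write $a\wedge b=\min\{a,b\}$.

\begin{proposition}[Implementation]\label{prop:impl}
Given a sales path, let step $z\in[0,b]$ have date $t_z$ and price
\begin{equation}\label{eq:price}
p(z)=\E[v_{Z\wedge b}\mid Z>z].
\end{equation}
This price is continuous and non-increasing. The VBT strategy
$\sigma(v,\alpha)=\min\{z: v_z\le v,\ t_z\ge\alpha\}$, with $\min\emptyset=\infty$, is an equilibrium, and it gives
\[
U^s=\E\big[v_{Z\wedge b}\,(Z\wedge b)-\beta\,t_{Z\wedge b}\big].
\]
\end{proposition}

The utility of a markdown is therefore an average of utilities of constant prices in the deterministic market. This suggests maximizing separately for each $z$.

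\subsection{Construction of the Best Schedule}

Assume (A1)--(A3). For $t>0$, define the cutoff $\theta(t)$ by
\begin{equation}\label{eq:cutoff}\tag{$*$}
D(\theta(t),t)\,h(\theta(t),t)=\beta,
\end{equation}
with $\theta(t)=0$ if there is no solution, and put $\theta(0)=\theta(0+)$. The marginal revenue of the cutoff buyer is
\[
y(t)=\phi(\theta(t),t),\qquad 0<t\le T .
\]

\begin{lemma}[The maximizing path]\label{lem:path}
Under (A1)--(A3), $\theta$ is well defined, continuous and non-increasing. Follow the curve $(\theta(t),t)$ up to $T$, and then lower $v$ from $\theta(T)$ to $0$ at date $T$. This traces a sales path $(v_z,t_z)_{0\le z\le\bar z}$ with
\[
V(z)=v_zz-\beta t_z .
\]
Moreover, $V'(z)=\phi(v_z,t_z)$ wherever $z>0$ and $v_z>0$, and $V$ is strictly decreasing on $\{z:v_z=0\}$.
\end{lemma}

Let $b^*$ maximize $\E[V(Z\wedge b)]$ over $b\in[0,\bar z]$. Let $p^*$ be the schedule \eqref{eq:price} for this path, stopped at step $b^*$.

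\begin{theorem}[Optimal price schedule]\label{thm:schedule}
Under (A1)--(A3), $p^*$ attains $\E[V(Z\wedge b^*)]$, and no equilibrium of any price schedule gives the seller more.
\end{theorem}

Equilibria outside the VBT class therefore cannot help the seller. The cutoff at time $t$ depends only on demand up to $t$. The deadline, the stock and future demand affect only the prices and the last step.

\subsection{Necessary and Sufficient Conditions for Optimality}

\begin{theorem}[Optimality among all mechanisms]\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item If $\max\{y,0\}$ is non-increasing on $(0,T]$, then $p^*$ is an optimal mechanism and $\OPT=\E[\overline V(Z)]$. One may take $b^*=\inf\{z>0:\phi(v_z,t_z)\le0\}$.
\item If the market is smooth and $y$ fails to be non-increasing on $(0,t_{b^*})$, then a mechanism with lotteries earns strictly more than $p^*$, and hence more than every price schedule.
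\end{enumerate}
In particular, in a smooth market with $y\ge0$, some price schedule is an optimal mechanism if and only if $y$ is non-increasing.
\end{theorem}

In case (i) the seller marks down continuously and withdraws if $y$ reaches zero. Otherwise she ends with a Dutch auction whose reserve is the monopoly price of $N(\cdot,T)$. When $y\ge0$ she never needs to withdraw early, so the same schedule is optimal when withdrawal is forbidden.

In case (ii), $V$ is convex on some interval of steps, and the seller would like to iron it. The buyers in that interval purchase on different dates, so she cannot simply pool them at one price. Instead she draws lots among those who are already waiting, serving some earlier and some later. This replaces $Z$ by a mean-preserving spread.

\subsection{Discounting}

The sufficient condition has a counterpart when the seller and the buyers discount at a common rate, as in \citet{BS}.

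\begin{theorem}[Common discounting]\label{thm:discount}
Let $k=1$ and $\beta\ge0$, let all payoffs be discounted at rate $\delta>0$, and assume (A1)--(A3). Suppose that for every $t\in(0,T]$ the equation
\[
D(\theta,t)\,h(\theta,t)=\beta+\delta\,\phi(\theta,t)
\]
has a solution $\theta(t)$, and that $y(t)=\phi(\theta(t),t)$ is positive and non-increasing. Take the sales path that follows $(\theta(t),t)$ and then descends at date $T$ to the zero of $\phi(\cdot,T)$. Price it by \eqref{eq:price}, with $Z$ replaced by a variable $Z_\delta$ such that $\Pr(Z_\delta>z)=e^{-z-\delta t_z}$ for $z\le b$. This schedule is optimal among all mechanisms.
\end{theorem}

\section{Stylized Markets and Constant Prices}\label{sec:markets}

\subsection{Two Patterns of Weakening Demand}

\begin{proposition}[Steady decline]\label{prop:steady}
Let $g(v,t)=\lambda f(v+\kappa t)$, where $0<\kappa T<1$ and $f$ is a log-concave density that is positive on $[0,1)$ and zero outside $[0,1]$. Then (A1)--(A3) hold, and $p^*$ is an optimal mechanism for all $\lambda>0$, $\beta>0$ and $k$.
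\end{proposition}

For uniform $f$ we have $D=\lambda(1-v-\kappa t)$ and $h=1-v-\kappa t/2$ when $v<1-\kappa t$. As long as the cutoff is positive,
\[
\theta(t)=1-\frac{3\kappa t}{4}-\sqrt{\frac{\beta}{\lambda}+\frac{\kappa^2t^2}{16}},
\qquad
y(t)=1-\kappa t-2\sqrt{\frac{\beta}{\lambda}+\frac{\kappa^2t^2}{16}} .
\]
If $y(T)\ge0$, the final reserve is $1/2-\kappa T/4$.

\begin{proposition}[A decline that stops]\label{prop:drop}
Let $g(v,t)=\lambda(1+a(t)v)$, where $a$ is continuously differentiable and non-increasing, $a(0)>0$, and $a=0$ on $[t_1,T]$ for some $t_1<T$. Then (A1)--(A3) hold, but for all sufficiently small $\beta>0$ no price schedule is an optimal mechanism.
\end{proposition}

\subsection{Robustness of a Constant Price}

Let $C$ be the supremum of the seller's utility over schedules that post one price until a preannounced closing date.

\begin{theorem}[Constant prices]\label{thm:constant}
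Under (A1)--(A3), $C\ge\OPT/2$. If also $\max\{y,0\}$ is non-increasing, then
\[
C\ge\Big(1-\frac{k^ke^{-k}}{k!}\Big)\OPT .
\]
For a single item the latter factor is $1-1/e$.
\end{theorem}

We close with the market of \citet{CKM}, in which the seller cannot withdraw. Part (i) below has the structure found by \citet{BS}.

\begin{corollary}[Stationary uniform market]\label{cor:source}
Let $k=1$ and $g\equiv\lambda$. Consider continuous non-increasing prices $p:[0,T]\to\mathbb{R}_+$, with no withdrawal.
\begin{enumerate}[(i)]
\item If $\beta<\lambda/4$, the supremum of the seller's utility is
\[
\OPT=1-2\sqrt{\beta/\lambda}-\frac{2}{\lambda T}\Big(e^{-T\sqrt{\lambda\beta}}-e^{-\lambda T/2}\Big).
\]
It is approached by holding the cutoff at $1-\sqrt{\beta/\lambda}$ and lowering it to $1/2$ just before $T$.
\item If $\beta\ge\lambda/4$, a constant price is optimal in this class.
\end{enumerate}
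\end{corollary}

However thick this market is, the optimal cutoff stays flat until the end. Gradually falling cutoffs are a response to changing demand.

\section{Conclusion}\label{sec:conclusion}

In regular markets with weakening demand, one curve bounds the seller's utility under every mechanism. When incoming demand is also non-increasing, this curve determines the best price schedule. In smooth markets with non-negative marginal revenue at the cutoff, its concavity decides whether that schedule is an optimal mechanism.

Three questions remain. When lotteries help, we bound the optimum and improve on every schedule, but we do not identify the optimal mechanism. When (A3) fails, Theorem~\ref{thm:bound} still applies, but our construction need not. Finally, our results for several units use a cost that is paid until the market closes. A holding cost on each unit would call for cutoffs that depend on the remaining stock.

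\appendix
\section{Proofs}\label{app}

We first record two facts. By (A1), $n(u,s)/n(v,s)\ge n(u,t)/n(v,t)$ for $v<u<1$ and $s<t$. Integrating over $u$ shows that $h(v,\cdot)$ is non-increasing. This function is locally absolutely continuous on $(0,T]$, with derivative $(D-hg)/n$. Hence, for each $v<1$,
\begin{equation}\label{eq:F1}
\phi(v,\cdot)\text{ is non-decreasing},\qquad D(v,t)\le h(v,t)\,g(v,t)\ \text{ for a.e. }t .
\end{equation}
Next, differentiating in $v$ shows that, for any constant $c$,
\begin{equation}\label{eq:F2}
\int_v^1(\phi(u,t)-c)\,n(u,t)\dd u=(v-c)\,N(v,t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rent}}
\begin{proof}
Since $m=vx-U$, we must show that $\int U\dd\Lambda\ge\iint x\rho_w$. By \eqref{eq:IC}, $U$ is non-negative and non-increasing in $\alpha$, and for $v<v'$,
\[
U(v',\alpha)-U(v,\alpha)=\int_v^{v'}x(u,\alpha)\dd u\ \ge\ (v'-v)\,x(v,\alpha).
\]
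For $v<1$ and $t>0$, let $\hat U(v,t)$ and $\hat x(v,t)$ be the averages of $U(v,\cdot)$ and $x(v,\cdot)$ under the density $g(v,\cdot)/n(v,t)$ on $[0,t]$. By (A1), this distribution of arrival times becomes stochastically earlier as $v$ rises. Therefore, for $v<v'<1$,
\[
\hat U(v',t)\ \ge\ \int_0^t U(v',\alpha)\frac{g(v,\alpha)}{n(v,t)}\dd\alpha\ \ge\ \hat U(v,t)+(v'-v)\,\hat x(v,t).
\]
So $\hat U(\cdot,t)$ is non-decreasing, with derivative at least $\hat x(\cdot,t)$ almost everywhere. It follows that
\begin{equation}\label{eq:env}
\hat U(v',t)-\hat U(v,t)\ge\int_v^{v'}\hat x(u,t)\dd u .
\end{equation}
Define
\begin{align*}
K(v,t)&=\int_v^1\!\!\int_0^T U(u,\alpha)g(u,\alpha)\dd\alpha\dd u-N(v,t)\hat U(v,t)-\int_t^T U(v,\alpha)D(v,\alpha)\dd\alpha\\
&=\int_v^1\big[\hat U(u,t)-\hat U(v,t)\big]n(u,t)\dd u+\int_v^1\!\!\int_t^T x(u,\alpha)D(u,\alpha)\dd\alpha\dd u .
\end{align*}
The two expressions show that $0\le K\le\int U\dd\Lambda$. In the first, $N\hat U=h\int_0^tUg\dd\alpha$. Thus $K(v,\cdot)$ is locally absolutely continuous, and by \eqref{eq:F1},
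\begin{equation}\label{eq:Kt}
\partial_tK=(hg-D)\big(\hat U(v,t)-U(v,t)\big)\ge0\quad\text{for a.e. }t .
\end{equation}
In the second expression, the first integral falls by $\int_v^1[\hat U(u\wedge v',t)-\hat U(v,t)]\,n(u,t)\dd u$ when $v$ is raised to $v'$. By \eqref{eq:env} and Fubini's theorem,
\begin{equation}\label{eq:Kv}
K(v,t)-K(v',t)\ge\int_v^{v'}B(u,t)\dd u,\qquad
B(u,t):=N(u,t)\hat x(u,t)+\int_t^T x(u,\alpha)D(u,\alpha)\dd\alpha .
\end{equation}
The function $B$ is bounded by $\bar z$ and extends continuously in $t$ to $[0,T]$. It satisfies $B(u,w(u))=\int_0^Tx\rho_w\dd\alpha$.

Suppose that $w$ is a positive step function. Start at $v=0$, apply \eqref{eq:Kv} across each step, and apply \eqref{eq:Kt} at each downward jump. Since $K\ge0$, letting $v\uparrow1$ gives
\[
\int U\dd\Lambda\ \ge\ K(0,w(0))\ \ge\ \int_0^1B(u,w(u))\dd u=\iint x\rho_w .
\]
A general $w$ is an almost-everywhere limit of positive non-increasing step functions. Dominated convergence completes the proof.
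\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
\begin{proof}
Fix a mechanism. For each probability level $\pi\in(0,1)$, put
\[
A_\pi=\{x>\pi\},\qquad q_\pi=\Lambda(A_\pi),\qquad
d_\pi=\int_0^T\I\{S(t)>\pi\}\dd t,\qquad z_\pi=\Psi^{-1}(\pi).
\]
Let $c_\pi$ be the right derivative of $\overline V$ at $z_\pi$. It lies in $[0,1]$, because $V(0)=0$ and $V(z)\le z$. In $\pi$, $c_\pi$ is non-decreasing and $d_\pi$ is non-increasing. By \eqref{eq:feas}, all types in $A_\pi$ arrive by $d_\pi$.

\emph{Step 1: the threshold time function.}
Let $s_\pi(v)=\sup\{t\in(0,T]:\phi(v,t)\le c_\pi\}$, with $\sup\emptyset=0$. By \eqref{eq:F1} and continuity, a positive $t$ satisfies $\phi(v,t)\le c_\pi$ exactly when $t\le s_\pi(v)$. The function $s_\pi(v)$ is non-decreasing in $\pi$ and, by (A2), non-increasing in $v$. Hence
\[
w(v)=\sup_{\pi}\,\min\{d_\pi,s_\pi(v)\}
\]
is a threshold time function. For every $\pi$,
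\begin{equation}\label{eq:between}
\min\{d_\pi,s_\pi(v)\}\le w(v)\le\max\{d_\pi,s_\pi(v)\}.
\end{equation}
Indeed, terms of the supremum with index below $\pi$ are at most $s_\pi(v)$, and the others are at most $d_\pi$.

\emph{Step 2: one level at a time.}
We claim that
\begin{equation}\label{eq:layer}
\iint_{A_\pi}\big((v-c_\pi)g-\rho_w\big)\ \le\ \max_v\,(v-c_\pi)N(v,d_\pi).
\end{equation}
Both sides vanish if $d_\pi=0$. Otherwise fix $v<1$, and consider the integrand for $\alpha<d_\pi$.

If $\phi(v,d_\pi)\le c_\pi$, then $d_\pi\le w(v)\le s_\pi(v)$ by \eqref{eq:between}. The integrand equals $(\phi(v,w(v))-c_\pi)g$, which is non-positive.

If $\phi(v,d_\pi)>c_\pi$, then $s_\pi(v)<d_\pi$ and $s_\pi(v)\le w(v)\le d_\pi$. So $\phi(v,t)\ge c_\pi$ for every positive $t\ge w(v)$. By \eqref{eq:F1}, the integrand is almost everywhere at least $(\phi(v,\max\{\alpha,w(v)\})-c_\pi)g\ge0$. Its integral over all of $[0,d_\pi]$ is $(\phi(v,d_\pi)-c_\pi)\,n(v,d_\pi)$, because $\int_0^{d_\pi}\rho_w\dd\alpha=N(v,d_\pi)$.

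The left side of \eqref{eq:layer} is thus at most $\int_0^1(\phi(v,d_\pi)-c_\pi)^+n(v,d_\pi)\dd v$. This equals the right side by (A2) and \eqref{eq:F2}.

\emph{Step 3: integrating the levels.}
By the definition of $V$ and the concavity of $\overline V$,
\[
\max_v\,(v-c_\pi)N(v,d_\pi)-\beta d_\pi\ \le\ \sup_q\{V(q)-c_\pi q\}\ \le\ \overline V(z_\pi)-c_\pi z_\pi .
\]
We have $x=\int_0^1\I_{A_\pi}\dd\pi$ and $\int_0^TS\dd t=\int_0^1d_\pi\dd\pi$. Lemma~\ref{lem:rent} and \eqref{eq:layer} therefore give
\[
U^s\le\int_0^1\overline V(z_\pi)\dd\pi+\int_0^1c_\pi(q_\pi-z_\pi)\dd\pi .
\]
The first term is $\E[\overline V(Z)]$. For $a\in(0,1)$, applying \eqref{eq:feas} to $A_a$ yields
\[
\int_a^1q_\pi\dd\pi=\int_{A_a}(x-a)\dd\Lambda\le\int_0^{q_a}(\Psi-a)\dd z\le\int_0^\infty(\Psi-a)^+\dd z=\int_a^1z_\pi\dd\pi .
\]
The same holds for $a=0$ by taking limits. Since $c_\pi$ is non-negative and non-decreasing, it is almost everywhere a non-negative mixture of the indicators $\I\{\pi>a\}$. The second term is therefore non-positive.
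\end{proof}

\subsection{Proof of Proposition~\ref{prop:impl}}
\begin{proof}
The price is a tail average of a continuous non-increasing function, so it is continuous and non-increasing. Under $\sigma$, the types that request by step $z$ form the rectangle $[v_z,1]\times[0,t_z]$, which has mass $z$. A request at step $z$ therefore succeeds with probability $\Psi(z)$ and is worth
\begin{equation}\label{eq:stepvalue}
(v-p(z))\Psi(z)=\E\big[(v-v_{Z\wedge b})\,\I\{Z>z\}\big].
\end{equation}
This is strictly increasing in $z$ while $v_z>v$ and non-increasing afterwards. At $z=b$ it has the sign of $v-v_b$. So $\sigma$ selects the earliest optimal feasible step.

Expected revenue is
\[
\int_0^bp(z)\Psi(z)\dd z=\int_0^b\E\big[v_{Z\wedge b}\,\I\{Z>z\}\big]\dd z=\E\big[v_{Z\wedge b}(Z\wedge b)\big].
\]
Requests form a unit-rate Poisson process on $[0,b]$, so $\tau$ is distributed as $t_{Z\wedge b}$.
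\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Write $J=Dh=(D/N)(Nh)$. We have $\partial_v\log N=-1/h$, and $h$ is non-increasing in $t$. So $N(v,t)/N(v,s)$ is non-increasing in $v$ for $s<t$. Letting $s\uparrow t$ shows that $D/N=\partial_t\log N$ is non-increasing in $v$. By \eqref{eq:F2},
\[
N(v,t)h(v,t)=\int_v^1\big(\phi(u,t)-\phi(v,t)\big)n(u,t)\dd u ,
\]
which by (A2) decreases strictly to $0$ as $v\uparrow1$. Hence the continuous function $J$ is non-increasing in $v$, strictly so where positive, and tends to $0$ as $v\uparrow1$. By (A3) it is also non-increasing in $t$. The stated properties of $\theta$ follow.

Since $D(\theta(t),t)>0$ for $t>0$ and $n(v,T)>0$ for $v<1$, $N$ increases strictly and continuously along the curve from $0$ to $\bar z$. The curve is therefore a sales path when parametrized by $z=N$.

For $z>0$, let $P(z,t)$ solve $N(P,t)=z$. It is defined on an interval of dates ending at $T$, and it vanishes at the left endpoint. We have $\partial_tP=D/n\ge0$ and $\partial_zP=-1/n$, so
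\[
\partial_t(Pz-\beta t)=J(P,t)-\beta,\qquad \partial_z(Pz)=\phi(P,t).
\]
The first derivative is non-increasing in $t$. At $t_z$ it is non-negative unless $v_z=0$, and non-positive unless $t_z=T$. Thus $t_z$ maximizes $Pz-\beta t$.

Let $v_z>0$ and let $z'$ be near $z$. By optimality of $t_z$ and $t_{z'}$, the difference $V(z')-V(z)$ lies between the values of $\int_z^{z'}\phi(P(q,t),t)\dd q$ at $t=t_z$ and at $t=t_{z'}$. Continuity gives $V'(z)=\phi(v_z,t_z)$. Where $v_z=0$, we have $V(z)=-\beta t_z$ with $t_z$ strictly increasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}
\begin{proof}
Proposition~\ref{prop:impl} and Lemma~\ref{lem:path} give the value of $p^*$.

Let $\sigma$ be an equilibrium of any schedule. It is non-decreasing in $\alpha$. Indeed, for $\alpha<\alpha'$, either $\sigma(v,\alpha)$ is feasible for $(v,\alpha')$ and is then his earliest optimum too, or it precedes all of his feasible choices.

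Put $b=\Lambda(\sigma<\infty)$. For $0<z\le b$, let $s_z=\min\{s:\Lambda(\sigma\le s)\ge z\}$ and $d_z=d(s_z)$. Let $a_z$ be a convex combination of $\I\{\sigma<s_z\}$ and $\I\{\sigma\le s_z\}$ with $\int a_z\dd\Lambda=z$.

Give each buyer an independent uniform tie-breaker, and define his \emph{rank} as the expected number of requests ahead of his. Ranks form a unit-rate Poisson process on $[0,b]$. For almost every type, $a_z(v,\alpha)$ is the probability of having rank at most $z$. A buyer of rank $z$ wins with probability $\Psi(z)$. Hence
\[
x=\E[a_{Z\wedge b}]\quad\Lambda\text{-a.e.},\qquad \E[\tau]\ge\E[d_{Z\wedge b}].
\]
By \eqref{eq:F1}, $\Lambda$-null sets do not contribute to integrals against $D$ either.

For each $v$, $a_z(v,\cdot)$ is a mixture of indicators of initial intervals of length $t\le d_z$. For such $t>0$, \eqref{eq:F1} gives
\[
\int_0^t(vg-D)\dd\alpha=\phi(v,t)\,n(v,t)\le\phi(v,d_z)\,n(v,t).
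\]
Therefore
\begin{equation}\label{eq:rect}
\iint a_z(vg-D)\ \le\ \int a_z\,\phi(v,d_z)\dd\Lambda\ \le\ P(z,d_z)\,z .
\end{equation}
For the last step, (A2) shows that the middle integral is largest when the mass $z$ is placed on the highest valuations arriving by $d_z$, and \eqref{eq:F2} evaluates it there.

Finally, $P(z,d_z)z-\beta d_z\le V(z)$. Lemma~\ref{lem:rent} with $w\equiv0$ now gives $U^s\le\E[V(Z\wedge b)]$. This also holds trivially if $b=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) By hypothesis and (A2), $\phi(v_z,t_z)^+$ is non-increasing along the whole path. Let $b=\inf\{z>0:\phi(v_z,t_z)\le0\}$, which is finite because $\phi(0,t)<0$. By Lemma~\ref{lem:path}, $V$ is concave and non-decreasing on $[0,b]$ and non-increasing afterwards. So $\overline V(z)=V(z\wedge b)$, and the schedule stopped at $b$ attains the bound of Theorem~\ref{thm:bound}.

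\medskip
(ii) Write $b=b^*$.

\emph{Step 1: an interval on which $V$ is convex.}
Since $V$ decreases strictly where $v_z=0$, optimality of $b$ implies $v_z>0$ for $z<b$. So \eqref{eq:cutoff} holds on $(0,t_b)$. Along the cutoff,
\[
\partial_vJ\le(D/N)\,\partial_v(Nh)=-D\,\partial_v\phi<0 .
\]
By the implicit function theorem, $\theta$ and $y$ are continuously differentiable on $(0,t_b)$. Choose a date at which $y'>0$. We have $y=\theta-\beta/D(\theta,t)$, so $\theta'=0$ would give $y'=\beta\,\partial_tD/D^2\le0$. Thus $\theta'<0$ at this date. Also, $z=N(\theta(t),t)$ has positive derivative. Hence there is an interval $I=[z_1,z_2]\subset(0,b)$ on which $V''>0$ and $\mathrm{d}v_z/\mathrm{d}z<0$, both being continuous.

Call a buyer \emph{flexible} if his step under $p^*$ lies in $I$ and he arrives by $t_{z_1}$. He can be served at any step of $I$. The steps of flexible buyers have the continuous positive intensity
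\[
\omega(z)=-n(v_z,t_{z_1})\,\frac{\mathrm{d}v_z}{\mathrm{d}z},\qquad z\in I .
\]

\emph{Step 2: the lottery.}
Take a smooth function $\chi\ge0$, not identically zero, supported in the interior of $I$. Put
\[
X=\Psi-\eta\chi',\qquad H=\Psi^{-1}\circ X,\qquad \tilde\omega=\omega+H'-1 .
\]
For small $\eta>0$, $X$ is the strictly decreasing survival function of a variable $\tilde Z$. The map $H$ is increasing and equals the identity outside $I$, and $\tilde\omega>0$ on $I$. For every continuously differentiable convex function $\gamma$, a change of variables gives
\[
\int_I\gamma(X)(\tilde\omega-\omega)\dd z=\int_I\big[\gamma(\Psi)-\gamma(X)\big]\dd z\ \ge\ \eta\int_I\gamma'(X)\chi'\dd z\ \ge\ 0 .
\]
The last inequality follows by integration by parts, since $\gamma'(X(z))$ is non-increasing in $z$.

The theorem of \citet{Strassen} states that if $\int\gamma\dd\nu\le\int\gamma\dd\tilde\nu$ for all convex $\gamma$, where $\nu$ and $\tilde\nu$ are probability measures on a compact interval, then a mean-preserving Markov kernel carries $\nu$ to $\tilde\nu$. Apply it to the normalized images of $\omega$ and $\tilde\omega$ under the injective map $X$. We obtain a random reassignment $z\mapsto\zeta$ within $I$ that carries $\omega$ to $\tilde\omega$ and satisfies
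\begin{equation}\label{eq:mart}
\E[X(\zeta)\mid z]=X(z).
\end{equation}
On the exceptional null set we put $\zeta=z$, so that \eqref{eq:mart} holds for every $z$.

\emph{Step 3: the mechanism.}
Each buyer may privately report a valuation once, at a time of his choice. His \emph{nominal step} $z$ is the step that a buyer with this valuation and arrival time chooses under $p^*$. If the report is that of a flexible buyer, his \emph{actual step} $\zeta$ is drawn independently as above. Otherwise $\zeta=z$. Units go to the first $k$ actual steps, at dates $t_\zeta$, and the market closes at step $b$ at the latest. A winner with nominal step $z$ pays $\E[v_{\tilde Z\wedge b}\mid\tilde Z>z]$. Losers pay nothing. Until he is served, a buyer sees only whether the market is open.

Under truthful reporting, actual steps have intensity $H'$, so actual step $\zeta$ wins with probability $\Psi(H(\zeta))=X(\zeta)$. By \eqref{eq:mart}, nominal step $z$ wins with probability $X(z)$, whether or not the report is flexible. Its value to a buyer is \eqref{eq:stepvalue} with $\tilde Z$ in place of $Z$. A buyer arriving at $\alpha$ can obtain only nominal steps with $t_z\ge\alpha$. Reporting truthfully on arrival is therefore optimal.

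The market is still open at step $z<b$ with probability $X(z)$. The computation in Proposition~\ref{prop:impl} now gives $U^s=\E[V(\tilde Z\wedge b)]$. The gain over $p^*$ is
\[
\int_I(X-\Psi)V'\dd z=-\eta\int_I\chi'V'\dd z=\eta\int_I\chi V''\dd z>0 .
\]

For the last assertion of the theorem, suppose that $y\ge0$. Then $V$ is non-decreasing up to $N(\theta(T),T)$, so $b^*$ can be chosen with $t_{b^*}=T$. Parts (i) and (ii) then cover complementary cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discount}}
\begin{proof}
The function $J-\delta\phi$ is continuous, strictly decreasing in $v$ and non-increasing in $t$. So $\theta$ is continuous and non-increasing. Also $D(\theta(t),t)>0$, so the curve is a sales path. The discounted value of step $z$ to a buyer is \eqref{eq:stepvalue} with $Z_\delta$ in place of $Z$. Hence the VBT strategy is an equilibrium.

For an arbitrary mechanism, let $x$ and $m$ be discounted to time $0$. Then \eqref{eq:IC} and Lemma~\ref{lem:rent} still hold. Take $w(v)=T\wedge\inf\{t:\theta(t)\le v\}$, and put $\psi=v-\rho_w/g$ where $g>0$. By \eqref{eq:F1}, $\rho_w=0$ almost everywhere on $\{g=0\}$. Let $Y_t\in[0,1]$ be the maximum of $0$ and the values of $\psi$ among buyers who have arrived by $t$. Revenue is at most $\int x\psi\dd\Lambda\le\E[e^{-\delta\tau}Y_\tau]$. The closing time is a stopping time for the arrivals and any independent randomization. The compensation formula for the Poisson process therefore gives
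\begin{equation}\label{eq:drift}
U^s\le\E\int_0^\tau e^{-\delta t}G(t,Y_t)\dd t,\qquad
G(t,Y)=\int_0^1(\psi(v,t)-Y)^+g(v,t)\dd v-\delta Y-\beta .
\end{equation}

Consider a type with $\alpha\le t<T$, outside the null set on which \eqref{eq:F1} fails. If $v<\theta(t)$, then $w(v)>t$ and
\[
\psi=\phi(v,w(v))\le y(w(v))\le y(t).
\]
If $v\ge\theta(t)$, then $s=\max\{\alpha,w(v)\}\le t$ and
\[
\psi\ge\phi(v,s)\ge y(s)\ge y(t).
\]
It follows that, for almost every $t$,
\[
G(t,y(t))=\int_{\theta(t)}^1\big((v-y(t))g-D\big)\dd v-\delta y(t)-\beta=J(\theta(t),t)-\delta y(t)-\beta=0 .
\]
Let $\tau^*$ be the first time at which an arrived buyer has $v\ge\theta(t)$, capped at $T$. Then $Y_t\le y(t)$ before $\tau^*$ and $Y_t\ge y(t)$ after it. Since $G$ is decreasing in $Y$, $\tau^*$ maximizes the integral in \eqref{eq:drift} on almost every sample path.

It remains to check equality for our schedule. It closes at $\tau^*$ and sells to a buyer with $\psi=Y_{\tau^*}$, or does not sell if all values of $\psi$ are negative. Moreover, $U(0,\cdot)=0$, so $\int U\dd\Lambda=\iint xD$. The function $x(v,\cdot)$ is constant on $[0,w(v))$, where $D$ and $\rho_w$ have the same integral. Thus Lemma~\ref{lem:rent} holds with equality, and so does \eqref{eq:drift}.
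\end{proof}

\subsection{Proof of Proposition~\ref{prop:steady}}
\begin{proof}
Let $\overline F(v)=\int_v^\infty f$. Then $D=\lambda\overline F(v+\kappa t)$, which gives (A3). The continuity and positivity conditions of Section~\ref{sec:setup} are immediate. For $v<v'$ and $\alpha<\alpha'$, log-concavity gives
\[
g(v',\alpha)g(v,\alpha')\ge g(v,\alpha)g(v',\alpha').
\]
Integrating over $\alpha\in[0,s]$ and $\alpha'\in[s,t]$ yields (A1). As a convolution of log-concave functions, $n(\cdot,t)$ is log-concave. So $h$ is non-increasing in $v$, and (A2) holds.

We have $y(t)<0$ when $\theta(t)=0$, and $y=\theta-h$ with $\theta$ non-increasing. By Theorem~\ref{thm:main}(i), it suffices to prove $h(\theta(t),t)\ge h(\theta(s),s)$ whenever $s<t$ and $\theta(t)>0$. Put $\xi=\theta(s)+\kappa s$, which is below $1$ by \eqref{eq:cutoff}.

If $\theta(t)+\kappa t\ge\xi$, then $D(\theta(t),t)\le D(\theta(s),s)$, and \eqref{eq:cutoff} gives the claim. Otherwise,
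\[
h(\theta(t),t)\ \ge\ h(\xi-\kappa t,t)\ \ge\ h(\xi-\kappa s,s)=h(\theta(s),s).
\]
The second inequality holds because $h(\xi-\kappa t,t)$ is the $f$-weighted average of the non-increasing function $\overline F/f$ over $[\xi-\kappa t,\xi]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:drop}}
\begin{proof}
We have $n=\lambda t(1+\bar a(t)v)$, where the average $\bar a(t)=t^{-1}\int_0^ta$ is positive and non-increasing. This gives (A1) and $\partial_v\phi=2+N\,\partial_vn/n^2\ge2$. Assumption (A3) is clear, and the market is smooth. Since $g$ is bounded above and away from zero, $D$ and $h$ are uniformly comparable to $1-v$. So $\theta$ and $y$ tend uniformly to $1$ as $\beta\to0$. In particular, both are positive for small $\beta$.

For $t>t_1$ we have $D=\lambda(1-v)$. Also $h>1-v$, and $h$ is strictly decreasing in $t$ because $\bar a$ is. Hence $\theta$ is strictly decreasing on $(t_1,T]$. There $y=\theta-\beta/(\lambda(1-\theta))$, and by \eqref{eq:cutoff} the derivative of this expression in $\theta$ is $1-h/(1-\theta)<0$. So $y$ is strictly increasing on $(t_1,T]$, and Theorem~\ref{thm:main} applies.
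\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}
\begin{proof}
Let $\mu(z)=\int_0^z\Psi=\E[\min\{k,\mathrm{Poisson}(z)\}]$. Post price $v$ until date $t$, and suppose that $z=N(v,t)>0$. Buyers with valuation at least $v$ request on arrival. By (A3), $N(v,s)\ge zs/t$ for $s\le t$. The seller's utility is therefore
\[
v\mu(z)-\beta\int_0^t\Psi(N(v,s))\dd s\ \ge\ \frac{\mu(z)}{z}\,(vz-\beta t).
\]
Hence $V(z)\le Cz/\mu(z)$. Closing at once shows that $C\ge0$.

Split a Poisson variable of mean $z$ into $k$ independent parts of equal mean, and count the non-zero parts. This gives
\[
\mu(z)\ge k(1-e^{-z/k})\ge \frac{z}{1+z/k}.
\]
So $V(z)\le C(1+z/k)$, and the same bound holds for $\overline V$. Since $\E[Z]=k$, Theorem~\ref{thm:bound} gives $\OPT\le2C$.

If $\max\{y,0\}$ is non-increasing, Jensen's inequality and the proof of Theorem~\ref{thm:main}(i) give
\[
\OPT\le\overline V(k)=V(k\wedge b^*)\le Ck/\mu(k),
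\]
because $z/\mu(z)$ is increasing. Finally, $\mu(k)/k=1-k^ke^{-k}/k!$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}
\begin{proof}
Here $h=1-v$, $\theta=\max\{0,1-\sqrt{\beta/\lambda}\}$ and $y=2\theta-1$.

(i) We have $y>0$, so Theorem~\ref{thm:main}(i) applies with $b^*=\lambda T/2$. The derivative $V'(z)$ equals $y$ up to $z=T\sqrt{\lambda\beta}$ and equals $1-2z/(\lambda T)$ afterwards. Integrating $\int_0^{b^*}e^{-z}V'(z)\dd z$ by parts gives the formula. Now spread the final descent of the path linearly over $[T-\varepsilon,T]$. Proposition~\ref{prop:impl} yields a price that is continuous in calendar time, and its utility converges to $\OPT$ as $\varepsilon\to0$.

(ii) Let $r=p(T)$. If $r\ge1$, the schedule is equivalent to the constant price $1$. Otherwise apply the proof of Theorem~\ref{thm:schedule}, in which $b=\lambda T(1-r)$.

Suppose that $r<\theta$. Since $V'\le2\theta-1\le0$,
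\[
U^s\le\E[V(Z\wedge b)]\le\E[V(Z\wedge\lambda T(1-\theta))].
\]
The right side is the utility of the constant price $\theta$.

Suppose that $r\ge\theta$. No buyer with valuation below $r$ requests, so $P=P(z,d_z)\ge r$ in \eqref{eq:rect}. The function $v-\beta/(\lambda(1-v))$ is decreasing for $v\ge\theta$. Hence
\[
Pz-\beta d_z=z\Big(P-\frac{\beta}{\lambda(1-P)}\Big)\le z\Big(r-\frac{\beta}{\lambda(1-r)}\Big).
\]
By Proposition~\ref{prop:impl}, the expectation of the right side at $z=Z\wedge b$ is the utility of the constant price $r$. This utility is continuous in $r\in[0,1]$, so a best constant price exists.
\end{proof}

\end{document}
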